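\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{toepiep}{Toeplitz Inverse Eigenvalue Problem}

\newcommand{\Sym}{\mathbb{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\qf}{\mathrm{qf}}

\title{A Fully Polynomial-Time Approximation Scheme\\ for the Toeplitz Inverse Eigenvalue Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Toeplitz inverse eigenvalue problem asks for a real symmetric Toeplitz matrix with a given spectrum. Landau proved in 1994 that a solution always exists, but his argument is topological, and no efficient construction has been known. We give a deterministic algorithm that solves every instance of order $n$ to relative accuracy $\epsilon$ in time polynomial in $n$ and $1/\epsilon$, with no assumption on eigenvalue gaps or multiplicities. The algorithm rests on a variational principle: the eigenvectors of a solution are obtained by maximizing a weighted product of sums of minors over the orthogonal group. This principle yields a short proof that every spectrum is attained, and it extends that statement to all definite Toeplitz pencils. In contrast, we prove that the discrete inverse Sturm--Liouville problem is strongly NP-hard and has no such approximation scheme unless P $=$ NP.
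\end{abstract}

\section{Introduction}\label{sec:intro}

An affine inverse eigenvalue problem (IEP) asks for a real symmetric matrix that has a given spectrum and lies in a given affine space. Two classical cases are the Toeplitz IEP, which originates in signal processing and the trigonometric moment problem, and the discrete inverse Sturm--Liouville problem, in which the unknown is the diagonal of a tridiagonal matrix \cite{chu,chugolub,hald}. In each case there are exactly as many unknowns as eigenvalues.

Earlier work on the Toeplitz IEP is of two kinds. The first concerns existence. After the work of Delsarte and Genin \cite{dg} and of Friedland \cite{friedland92}, Landau \cite{landau} proved by a degree argument that every list of $n$ real numbers is the spectrum of a real symmetric Toeplitz matrix. The second concerns computation, by Newton-type methods \cite{fno,laurie,trench}, optimization methods \cite{li}, and isospectral flows \cite{chu}. For one such flow, Diele and Sgura \cite{diele} proved convergence to a solution when $n=3$. To our knowledge none of these methods has a running time bound that holds for all spectra. Candogan, Soh, and Chandrasekaran \cite{csc} introduced semidefinite relaxations for general affine IEPs and tested them on small instances of both classical problems. They single out the tractable construction of Landau's matrices as an open challenge, and they suggest that their relaxations may be broadly useful for the Sturm--Liouville problem.

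This paper determines, for each of the two problems, whether it can be solved to inverse polynomial accuracy in polynomial time. For the Toeplitz IEP the answer is yes, for every spectrum. For the Sturm--Liouville problem the answer is no, unless P $=$ NP. Write $\Sym^n$ for the real symmetric $n\times n$ matrices, and $\lambda(X)$ for the vector of eigenvalues of $X\in\Sym^n$ in decreasing order. The first problem is the following.

\begin{toepiep}
Given $\lambda_1\geq\dots\geq\lambda_n$ and $\epsilon\in(0,1)$, find a Toeplitz matrix $T\in\Sym^n$ with $\|\lambda(T)-\lambda\|_2\leq\epsilon\,(\lambda_1-\lambda_n)$.
\end{toepiep}

The case $\lambda_1=\lambda_n$ is trivial, so we shift and scale to have $\lambda_1=1$ and $\lambda_n=0$. The gaps $g_k=\lambda_k-\lambda_{k+1}$ are then nonnegative and sum to one. Let $U_k$ denote the first $k$ columns of $U$. The matrices with spectrum $\lambda$ are
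\[
X(U)=U\diag(\lambda)U^T=\sum_{k=1}^{n-1}g_k\,U_kU_k^T,\qquad U\in O(n).
\]
For an $n\times k$ matrix $W$, let $\sigma_k(W)$ be the sum of all its $k\times k$ minors, with rows taken in increasing order. Our reformulation of the problem is to maximize
\begin{equation}\label{eq:Phi}
\Phi(U)=\sum_{k\,:\,g_k>0}g_k\log|\sigma_k(U_k)|
\end{equation}
over $O(n)$. We show that $X(U)$ is Toeplitz at every critical point of $\Phi$. For instance, if $\lambda=(1,0,\dots,0)$, then we maximize the absolute value of the sum of the entries of a unit vector, and we obtain the Toeplitz matrix whose entries all equal $1/n$.

Since any critical point will do, an ascent method suffices. In Section~\ref{sec:ascent} we give one that needs at most $\lceil 2n^3/\epsilon^2\rceil$ steps, each consisting of a matrix exponential and a QR factorization. In Section~\ref{sec:bits} we show that it runs in polynomial time on a Turing machine. In Section~\ref{sec:pencil} we use the same principle to prove a new existence theorem: the eigenvalues of the pencil $T-zM$ can be prescribed for every positive definite Toeplitz matrix $M$. Section~\ref{sec:hard} contains the hardness result.

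\paragraph{Connection to scaling algorithms} Our analysis follows a pattern from matrix and operator scaling. An invariant polynomial bounds a potential, and each step improves the potential by the square of the current error \cite{bfgoww,franks}. The underlying fact, that the derivative of a log-norm along a group orbit is a moment map, goes back to Kempf and Ness \cite{kn}. The theory in \cite{bfgoww} is built on groups that are closed under adjoints, which makes the potential geodesically convex. The new ingredient here is a Lie algebra that is \emph{not} closed under transposition, and whose annihilator in $\Sym^n$ is exactly the space of Toeplitz matrices. Its building blocks have appeared in other contexts. Sums of maximal minors are Pfaffians \cite{debruijn,okada}, and the matrices $(-1)^i(e_i-e_{i+1})(e_i+e_{i+1})^T$ satisfy the relations of the electrical Lie algebra of Lam and Pylyavskyy \cite{lp}. Our proofs do not depend on these works.

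\section{An Approximation Scheme for Toeplitz IEPs}\label{sec:toep}

\subsection{From Toeplitz Constraints to Sums of Minors}\label{sec:invariants}

Let $e_1,\dots,e_n$ be the standard basis of $\R^n$. Define the $n\times(n-1)$ matrices
\[
E_0=[e_1,\dots,e_{n-1}],\qquad E_1=[e_2,\dots,e_n],\qquad D=E_0-E_1,\qquad S=E_0+E_1 .
\]
For $X\in\Sym^n$ put
\[
\Delta(X)=E_0^TXE_0-E_1^TXE_1\in\Sym^{n-1},\qquad\text{so that}\qquad \Delta(X)_{ij}=X_{ij}-X_{i+1,j+1}.
\]
Thus $X$ is Toeplitz exactly when $\Delta(X)=0$. Let $\mathcal{T}(X)$ be the symmetric Toeplitz matrix obtained by averaging $X$ along each diagonal. Our first statement expresses the Toeplitz constraints through the nonsymmetric matrices $DPS^T$.

\begin{proposition}\label{prop:constraints}
For all $X\in\Sym^n$ and $P\in\Sym^{n-1}$,
\[
\Tr(X\,DPS^T)=\Tr(\Delta(X)P),\qquad \|DPS^T\|_F^2\leq8\|P\|_F^2,\qquad \|X-\mathcal{T}(X)\|_F\leq\tfrac n2\|\Delta(X)\|_F .
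\]
\end{proposition}

\begin{proof}
We have
\begin{equation}\label{eq:SXD}
S^TXD=\Delta(X)+(E_1^TXE_0-E_0^TXE_1).
\end{equation}
The term in parentheses is skew-symmetric, which gives the first claim. Next,
\[
DPS^T=(E_0PE_0^T-E_1PE_1^T)+(E_0PE_1^T-E_1PE_0^T).
\]
The first term is symmetric and the second is skew-symmetric, so they are orthogonal. Each has norm at most $2\|P\|_F$, which gives the second claim.

The entries of $\Delta(X)$ are the successive differences along the diagonals of $X$. The Laplacian of a path on $m$ vertices, $2\leq m\leq n$, has smallest nonzero eigenvalue $4\sin^2(\pi/2m)\geq4/n^2$. Applying this to each diagonal and summing gives the third claim.
\end{proof}

The next statement is the main algebraic fact behind our method.

\begin{proposition}\label{prop:invariance}
Let $Z=DPS^T$ with $P\in\Sym^{n-1}$. Then $\sigma_k(e^{tZ}W)=\sigma_k(W)$ for all $k$, all $W\in\R^{n\times k}$, and all $t\in\R$.
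\end{proposition}

\begin{proof}
Give the exterior algebra of $\R^n$ its standard inner product. Let $\iota_x$ be contraction with $x\in\R^n$, that is, the adjoint of $w\mapsto x\wedge w$. It is an antiderivation. If $W$ has columns $w_1,\dots,w_k$, then
\[
\sigma_k(W)=\langle\omega,\,w_1\wedge\dots\wedge w_k\rangle,\qquad\text{where }\ \omega=(1+e_1)\wedge\dots\wedge(1+e_n).
\]
We claim that
\begin{equation}\label{eq:spinor}
\iota_{Dp}\,\omega=Sp\wedge\omega\qquad\text{for all }p\in\R^{n-1}.
\end{equation}
By linearity it suffices to treat $Dp=d=e_i-e_{i+1}$ and $Sp=s=e_i+e_{i+1}$. Write $\omega=\alpha\wedge\pi\wedge\beta$, where
\[
\pi=(1+e_i)\wedge(1+e_{i+1})=1+s+e_i\wedge e_{i+1}
\]
and $\alpha,\beta$ involve only the other basis vectors. Then $\iota_d\pi=s=s\wedge\pi$ and $\iota_d\alpha=\iota_d\beta=0$. Both sides of \eqref{eq:spinor} therefore equal $\hat\alpha\wedge s\wedge\beta$, where $\hat\alpha$ is $\alpha$ with the signs of its odd-degree components reversed.

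A matrix $Z$ extends to a derivation $\widehat Z$ of the exterior algebra, and this extension is linear in $Z$. For $Z=xy^T$ it is $w\mapsto x\wedge\iota_yw$, whose adjoint is $w\mapsto y\wedge\iota_xw$. For $P=pp^T$ we obtain
\[
\widehat Z^{\,*}\omega=Sp\wedge\iota_{Dp}\,\omega=Sp\wedge Sp\wedge\omega=0 .
\]
The matrices $pp^T$ span $\Sym^{n-1}$, so $\widehat Z^{\,*}\omega=0$ for every symmetric $P$. If $w(t)$ is the wedge product of the columns of $e^{tZ}W$, then $\frac{d}{dt}\langle\omega,w(t)\rangle=\langle\omega,\widehat Zw(t)\rangle=0$.
\end{proof}

\subsection{An Ascent Method}\label{sec:ascent}

For an invertible matrix $A$, let $\qf(A)$ be the orthogonal matrix obtained by applying the Gram--Schmidt process to its columns. Our method is the iteration
\begin{equation}\label{eq:iteration}
U^{(0)}=I,\qquad U^{(j+1)}=\qf\Big(\exp\big(-\tfrac1{10}\,D\,\Delta(X(U^{(j)}))\,S^T\big)\,U^{(j)}\Big).
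\end{equation}
The exponential leaves every $\sigma_k$ unchanged, so all progress in $\Phi$ comes from the orthonormalization. To measure it, put $\vol(W)=\det(W^TW)^{1/2}$. The Cauchy--Schwarz inequality and the Cauchy--Binet formula give
\begin{equation}\label{eq:upper}
|\sigma_k(W)|\leq2^{n/2}\,\vol(W),\qquad\text{and hence}\qquad \Phi\leq\tfrac n2\log2\ \text{ on }O(n).
\end{equation}

\begin{proposition}\label{prop:ascent}
Let $U\in O(n)$ satisfy $\Phi(U)>-\infty$, and put $X=X(U)$ and $Z=D\Delta(X)S^T$. Then for all $t\geq0$,
\[
\Phi\big(\qf(e^{-tZ}U)\big)\geq\Phi(U)+(t-5t^2)\,\|\Delta(X)\|_F^2 .
\]
\end{proposition}

\begin{proof}
Let $\varphi_k(t)=\log\vol(e^{-tZ}U_k)$, so that $\varphi_k(0)=0$. The first $k$ columns of $\qf(e^{-tZ}U)$ are obtained from $e^{-tZ}U_k$ by right multiplication with a triangular matrix of determinant $e^{-\varphi_k(t)}$. By Proposition~\ref{prop:invariance},
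\begin{equation}\label{eq:change}
\Phi\big(\qf(e^{-tZ}U)\big)=\Phi(U)-\sum_kg_k\varphi_k(t).
\end{equation}
Fix $k$ and put $W=e^{-tZ}U_k$. Let $\Pi=W(W^TW)^{-1}W^T$ be the orthogonal projection onto the range of $W$, and let $\Pi^\perp=I-\Pi$. From $W'=-ZW$ we get
\[
\varphi_k'=-\Tr(\Pi Z),\qquad \Pi'=-\Pi^\perp Z\Pi-\Pi Z^T\Pi^\perp .
\]
Put $a=\|\Pi^\perp Z\Pi\|_F$ and $b=\|\Pi Z\Pi^\perp\|_F$. Then $a^2+b^2\leq\|Z\|_F^2$, and Proposition~\ref{prop:constraints} gives
\[
\varphi_k''=\Tr(\Pi^\perp Z\Pi Z)+a^2\leq ab+a^2\leq\tfrac54(a^2+b^2)\leq10\,\|\Delta(X)\|_F^2 .
\]
The same proposition gives $\sum_kg_k\varphi_k'(0)=-\Tr(XZ)=-\|\Delta(X)\|_F^2$. Since $\sum_kg_k=1$, the claim follows from \eqref{eq:change} and Taylor's theorem.
\end{proof}

We can now prove our main result in exact arithmetic.

\begin{theorem}\label{thm:main}
Let $1=\lambda_1\geq\dots\geq\lambda_n=0$.
\begin{enumerate}
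\item The function $\Phi$ attains a finite maximum on $O(n)$. At every critical point $U$ with $\Phi(U)>-\infty$, and in particular at every maximizer, $X(U)$ is a Toeplitz matrix with spectrum $\lambda$.
\item Let $X^{(j)}=X(U^{(j)})$ be generated by \eqref{eq:iteration}, and let $j$ minimize $\|\Delta(X^{(j)})\|_F$ over $0\leq j<\lceil2n^3/\epsilon^2\rceil$. Then the Toeplitz matrix $T=\mathcal{T}(X^{(j)})$ satisfies $\|\lambda(T)-\lambda\|_2\leq\epsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
The function $e^\Phi$ is continuous on the compact set $O(n)$, and $\Phi(I)=0$. Hence $\Phi$ attains a finite maximum. Where $\Phi$ is finite it is smooth, and Proposition~\ref{prop:ascent} exhibits a curve along which its derivative is at least $\|\Delta(X(U))\|_F^2$. This proves the first part.

Taking $t=1/10$ in Proposition~\ref{prop:ascent} gives
\[
\Phi(U^{(j+1)})\geq\Phi(U^{(j)})+\tfrac1{20}\|\Delta(X^{(j)})\|_F^2 .
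\]
Summing, and using $\Phi(I)=0$ and \eqref{eq:upper}, we find
\[
\sum_{j\geq0}\|\Delta(X^{(j)})\|_F^2\leq10\,n\log2<7n .
\]
The selected index therefore has $\|\Delta(X^{(j)})\|_F^2\leq7\epsilon^2/(2n^2)$. By Proposition~\ref{prop:constraints}, $\|X^{(j)}-T\|_F\leq\epsilon$. The matrix $X^{(j)}$ has spectrum exactly $\lambda$, so the Hoffman--Wielandt inequality $\|\lambda(A)-\lambda(B)\|_2\leq\|A-B\|_F$ for symmetric matrices \cite{hj} completes the proof.
\end{proof}

The eigenvectors of Landau's solutions are alternately even and odd under reversal of the coordinates. Our method gives this property as well. Let $J_n$ be the reversal matrix, and let $\mathcal{A}$ be the compact set of $U\in O(n)$ whose columns satisfy $J_nu_k=(-1)^{k-1}u_k$. For $U\in\mathcal{A}$ the matrix $X=X(U)$ commutes with $J_n$, so $J_{n-1}\Delta(X)J_{n-1}=-\Delta(X)$. Since $J_nD=-DJ_{n-1}$ and $J_nS=SJ_{n-1}$, the matrix $Z=D\Delta(X)S^T$ commutes with $J_n$. Hence the iteration preserves $\mathcal{A}$.

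Now let $V_{ik}=(i-\frac{n+1}2)^{k-1}$ and $U=\qf(V)$. Then $U\in\mathcal{A}$. The maximal minors of $U_k$ are positive multiples of Vandermonde determinants, and their squares sum to one, so $\sigma_k(U_k)\geq1$ and $\Phi(U)\geq0$. The second part of Theorem~\ref{thm:main} therefore holds from this starting point too. By Proposition~\ref{prop:ascent}, any maximizer of $\Phi$ over $\mathcal{A}$ gives an exact solution with alternating eigenvectors.

\subsection{Finite Precision}\label{sec:bits}

Rounding destroys the exact invariance in Proposition~\ref{prop:invariance}. However, the potential itself keeps the numbers $\sigma_k(U_k)$ far enough from zero for polynomially many bits to suffice.

\begin{theorem}\label{thm:bits}
There is a deterministic algorithm that, given rational $\lambda_1\geq\dots\geq\lambda_n$ and rational $\epsilon\in(0,1)$, outputs a rational symmetric Toeplitz matrix $T$ with $\|\lambda(T)-\lambda\|_2\leq\epsilon(\lambda_1-\lambda_n)$. The number of bit operations is polynomial in $n$, $1/\epsilon$, and the length of the input.
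\end{theorem}

\begin{proof}
Normalize as before. Put $\delta=\epsilon/(4n)$ and replace each $g_k$ by $(1-\delta)g_k+\delta/(n-1)$. This moves $\lambda$ by at most $\epsilon/4$ in Euclidean norm, and it makes every gap at least $\epsilon/(4n^2)$. We work with the new list and set $N=\lceil17n^3/\epsilon^2\rceil$.

Suppose that $\Phi(U)\geq-1$. By \eqref{eq:upper}, $g_k\log|\sigma_k(U_k)|\geq-1-\frac n2\log2\geq-n$ for every $k$. Hence
\[
|\sigma_k(U_k)|\geq\exp(-4n^3/\epsilon).
\]
For $V\in O(n)$, changing one column at a time and using \eqref{eq:upper} with Hadamard's inequality gives
\[
|\sigma_k(U_k)-\sigma_k(V_k)|\leq n2^{n/2}\|U-V\|_F .
\]
So there is an integer $p=O(n^3/\epsilon)$ such that $\Phi(U)\geq-1$ and $\|U-V\|_F\leq2^{-p}$ imply $\Phi(V)\geq\Phi(U)-1/N$.

We represent $U^{(j)}$ as $\qf(A^{(j)})$ for a dyadic matrix $A^{(j)}$, starting from $A^{(0)}=I$. Let $\widetilde U$ be the result of one exact step of \eqref{eq:iteration} from $U^{(j)}$. Take $A^{(j+1)}$ to be an approximation of $\widetilde U$ with $p+O(\log n)$ bits per entry, chosen so that $\|\qf(A^{(j+1)})-\widetilde U\|_F\leq2^{-p}$.

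Such an approximation can be computed in polynomial time. Indeed, $0\preceq X\preceq I$ implies $\|\Delta(X)\|\leq1$ in the operator norm, so the matrix being exponentiated has norm at most $2/5$. A Taylor polynomial of degree $O(p)$ is therefore accurate enough, and Gram--Schmidt is applied only to matrices of bounded condition number.

By induction on $j<N$, we have $\Phi(U^{(j)})\geq-j/N$ and
\[
\Phi(U^{(j+1)})\geq\Phi(U^{(j)})+\tfrac1{20}\|\Delta(X^{(j)})\|_F^2-\tfrac1N .
\]
Thus $\sum_{j<N}\|\Delta(X^{(j)})\|_F^2\leq7n+20\leq17n$. By Proposition~\ref{prop:constraints}, some $j<N$ has $\|X^{(j)}-\mathcal{T}(X^{(j)})\|_F\leq\epsilon/2$. Compute these $N$ distances to within $\epsilon/12$ and select the smallest computed value. Output a rational symmetric Toeplitz matrix within Frobenius distance $\epsilon/12$ of the corresponding $\mathcal{T}(X^{(j)})$. By the Hoffman--Wielandt inequality, the total error is at most $\epsilon/4+\epsilon/2+3\epsilon/12=\epsilon$.
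\end{proof}

\subsection{A More General Existence Theorem}\label{sec:pencil}

The existence proof used only the identity \eqref{eq:spinor} and the fact that the relevant components of $\omega$ are nonzero. A suitable $\omega$ can be constructed in much greater generality. The case $M=I$ of the next result is the existence statement in Landau's theorem.

\begin{theorem}\label{thm:pencil}
Let $\lambda_1\geq\dots\geq\lambda_n$ be real numbers.
\begin{enumerate}
\item Let $A,B\in\R^{n\times(n-1)}$ have rank $n-1$, and suppose that $B^TA$ is skew-symmetric. Then there is $X\in\Sym^n$ with spectrum $\lambda$ such that $B^TXA$ is skew-symmetric.
\item For every positive definite Toeplitz matrix $M\in\Sym^n$ there is a Toeplitz matrix $T\in\Sym^n$ with $\det(zM-T)=\det(M)\prod_i(z-\lambda_i)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $b$ be a unit vector with $b^TA=0$, and put $A^+=(A^TA)^{-1}A^T$. Define
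\[
K=(A^+)^T(A^TB)A^++bb^TBA^+-(A^+)^TB^Tbb^T .
\]
This matrix is skew-symmetric. Since $(A^+)^TA^T=I-bb^T$, it satisfies $KA=B$. Its rank is even and at least $n-1$, so the rank is $2r$ with $r=\lfloor n/2\rfloor$. Let $\kappa$ be the element of degree two in the exterior algebra with $\iota_x\kappa=Kx$ for all $x$, and put
\[
\omega=(1+b)\wedge e^\kappa,\qquad e^\kappa=\sum_j\kappa^{\wedge j}/j!\,.
\]
Because $b^TAp=0$, we have $\iota_{Ap}\,\omega=(1-b)\wedge Bp\wedge e^\kappa=Bp\wedge\omega$. As in the proof of Proposition~\ref{prop:invariance}, the polynomials $\tilde\sigma_k(W)=\langle\omega,w_1\wedge\dots\wedge w_k\rangle$ are therefore invariant under $e^{tZ}$ for all $Z=APB^T$ with $P\in\Sym^{n-1}$.

We check that $\tilde\sigma_k\neq0$ for $k\leq n-1$. In a suitable basis $f_1,\dots,f_n$ we have $\kappa=\sum_{i=1}^rf_{2i-1}\wedge f_{2i}$. If $k=2j$, then $j\leq r$ and $\kappa^{\wedge j}\neq0$. If $k=2j+1$, then $j\leq r-1$. In that case choose $l$ such that the coefficient $b_l$ of $f_l$ in $b$ is nonzero, and choose $j$ of the pairs $\{2i-1,2i\}$ that avoid $l$. The monomial formed from $f_l$ and these pairs has coefficient $\pm j!\,b_l\neq0$ in $b\wedge\kappa^{\wedge j}$.

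Define $\widetilde\Phi$ by \eqref{eq:Phi} with $\tilde\sigma_k$ in place of $\sigma_k$. It is finite at $\qf(V)$ for a generic matrix $V$, so it attains a finite maximum at some $U\in O(n)$. Put $X_0=\sum_kg_kU_kU_k^T$. The identity \eqref{eq:change} holds for $\widetilde\Phi$, for every $Z=APB^T$, and for all real $t$. Differentiating it at $t=0$ gives $\Tr(X_0APB^T)=0$ for all symmetric $P$. Hence $B^TX_0A$ is skew-symmetric, and $X=X_0+\lambda_nI$ proves the first part.

For the second part, write $M=LL^T$ and take $A=L^TD$ and $B=L^TS$. By \eqref{eq:SXD}, a symmetric matrix $Y$ is Toeplitz exactly when $S^TYD$ is skew-symmetric. So $B^TA=S^TMD$ is skew-symmetric and the first part applies. The matrix $T=LXL^T$ is then Toeplitz, and $zM-T=L(zI-X)L^T$.
\end{proof}

\section{Hardness of the Discrete Inverse Sturm--Liouville Problem}\label{sec:hard}

Let $A_n$ be the adjacency matrix of the path on $n$ vertices, and put $H(d)=A_n+\diag(d)$ for $d\in\R^n$. Up to scaling and conjugation by a diagonal sign matrix, these are the finite difference discretizations of $-u''+pu$ studied in \cite{csc,hald}. The inverse problem is to find $d$ such that $H(d)$ has a given spectrum. Complex solutions always exist \cite{friedland77}, but real ones need not. Hardness is known for general affine IEPs \cite{csc} and for the real nonnegative IEP \cite{borobia}. In the present problem the affine space is fixed by $n$, so a reduction must encode its input in the eigenvalues alone.

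\begin{theorem}\label{thm:hard}
There is a constant $c$ for which the following problem is NP-hard. Given rational numbers $\lambda_1\geq\dots\geq\lambda_n$ whose absolute values and common denominator are at most $n^c$, distinguish between the two cases
\[
(1)\ \ \lambda(H(d))=\lambda\ \text{ for some }d\in\R^n,\qquad\quad(2)\ \ \|\lambda(H(d))-\lambda\|_\infty>n^{-c}\ \text{ for all }d\in\R^n .
\]
\end{theorem}

In particular, deciding exact solvability is strongly NP-hard. Moreover, unless P $=$ NP there is no analog of Theorem~\ref{thm:bits}, even for lists that are promised to be attainable. Such an algorithm could be run with a time limit and its output checked, which would distinguish the two cases.

The idea of the reduction is to prescribe $3m$ large eigenvalues and a narrow cluster of $m+1$ small ones. The large diagonal entries act as barriers between the small ones, and the cluster can be narrow enough only if the barriers are evenly balanced. We use two standard facts from \cite{hj}. Weyl's inequality states that $\|\lambda(X)-\lambda(Y)\|_\infty\leq\|X-Y\|$. Ostrowski's theorem states that for invertible $L$ we have $\lambda_i(LXL^T)=\vartheta_i\lambda_i(X)$, where $\vartheta_i$ lies between the extreme eigenvalues of $LL^T$. All implied constants below are absolute.

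\subsection{A Well-Conditioned Model for the Cluster}

The Jacobian of $d\mapsto\lambda(A_q+\diag(d))$ is singular at $d=0$, because the path is symmetric under reversal. To obtain exact solutions in case (1), we break this symmetry slightly.

\begin{proposition}\label{prop:model}
Let $q\geq2$ and $0<\tau\leq1/(32q)$. Let $F=A_q+\tau e_qe_q^T$ have eigenvalues $\nu=\lambda(F)$ and unit eigenvectors $u_1,\dots,u_q$. Define $G\in\R^{q\times q}$ by $G_{ij}=u_i(j)^2$. Then
\[
\|b\|_\infty\leq8q^2\tau^{-1}\|Gb\|_\infty\qquad\text{for all }b\in\R^q .
\]
Moreover, if $\|b\|_\infty\leq1/(4q^2)$, then $\|\lambda(F+\diag(b))-\nu-Gb\|_\infty\leq2q^2\|b\|_\infty^2$.
\end{proposition}

\begin{proof}
For $\theta\in(0,\pi)$, the vector $(\sin j\theta)_{j=1}^q$ is an eigenvector of $F$ with eigenvalue $2\cos\theta$ exactly when $\sin(q+1)\theta=\tau\sin q\theta$. With $\theta=(i\pi-\delta)/(q+1)$ and $1\leq i\leq q$, this condition becomes
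\[
\sin\delta=\tau\sin\frac{i\pi+q\delta}{q+1}.
\]
The intermediate value theorem gives a root $\delta_i\in(0,2\tau)$. It satisfies $\delta_i\geq\sin\delta_i\geq\tau(\frac2{q+1}-2\tau)\geq\frac\tau{q+1}$. The resulting angles $\theta_1<\dots<\theta_q$ account for all the eigenvalues. They are at distance at least $3/(q+1)$ from each other and from $0$ and $\pi$, so
\[
\nu_i-\nu_{i+1}=4\sin\frac{\theta_i+\theta_{i+1}}2\,\sin\frac{\theta_{i+1}-\theta_i}2\geq q^{-2}.
\]
Suppose that $\|b\|_\infty\leq1/(4q^2)$. For $0\leq t\leq1$ the eigenvalue gaps of $F+t\diag(b)$ are then at least $q^{-2}/2$. By the second-order perturbation formula, each eigenvalue has second derivative in $t$ at most $4q^2\|b\|_\infty^2$ in absolute value. The first derivatives at $t=0$ are the entries of $Gb$. This proves the second claim.

For the first claim it suffices to show that $\|Gb\|_\infty\leq1$ implies $\beta:=\|b\|_\infty\leq8q^2/\tau$. Put
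\[
p(\phi)=\sum_{j=1}^qb_j(1-\cos j\phi),\qquad\psi_i=\frac{2\pi i}{q+1}\quad(0\leq i\leq q).
\]
Then $|p(2\theta_i)|\leq2q$, and everywhere $|p'|\leq q^2\beta$ and $|p''|\leq q^3\beta$. Since $p$ is even and $2\pi$-periodic, $|p|\leq2q$ at both $2\theta_i$ and $2\pi-2\theta_{q+1-i}$. These two points lie on opposite sides of $\psi_i$, each at a distance between $2\tau/(q+1)^2$ and $4\tau/(q+1)$. The mean value theorem now gives
\[
|p(\psi_i)|\leq2q+4\tau q\beta,\qquad|p'(\psi_i)|\leq q(q+1)^2/\tau+4\tau q^2\beta .
\]
These bounds also hold for $i=0$, where $p$ and $p'$ vanish.

Let $c_j$, $|j|\leq q$, be the Fourier coefficients of $p$, so that $c_j=-b_j/2$ for $j\geq1$. Fix $1\leq j\leq q$ and put $j'=j-q-1$. The discrete Fourier transform on the points $\psi_i$ shows that
\[
|c_j+c_{j'}|\leq\max_i|p(\psi_i)|,\qquad|jc_j+j'c_{j'}|\leq\max_i|p'(\psi_i)| .
\]
Since $(q+1)c_j=(jc_j+j'c_{j'})-j'(c_j+c_{j'})$, we obtain
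\[
\beta/2\leq2q+q(q+1)/\tau+8\tau q\beta\leq2q^2/\tau+\beta/4 .
\]
Hence $\beta\leq8q^2/\tau$.
\end{proof}

\subsection{Eliminating the Large Entries}

Let $R$ be sufficiently large. Call a vertex $j$ \emph{low} if $|d_j|\leq4$, and \emph{high} if $R/2\leq d_j\leq2R$.

\begin{proposition}\label{prop:schur}
Suppose that $q$ vertices are low and all others are high. Let $\widetilde H\in\Sym^q$ be the Schur complement of $H(d)$ onto the low vertices. Let $B_i$ be the principal submatrix of $H(d)$ on the vertices strictly between the $i$th and $(i+1)$st low vertices, with $\det B_i=1$ if there are none.
\begin{enumerate}
\item The matrix $\widetilde H$ is tridiagonal, and $|\widetilde H_{i,i+1}|=1/\det B_i$.
\item Each diagonal entry of $\widetilde H$ equals the corresponding low entry of $d$ minus a term of size $O(1/R)$. This term is a continuous function of the high entries alone.
\item The $q$ smallest eigenvalues of $H(d)$, in decreasing order, are $(1+O(1/R))\lambda_i(\widetilde H)$ for $1\leq i\leq q$.
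\end{enumerate}
\end{proposition}

\begin{proof}
List the low vertices first. Then
\[
H(d)=\begin{pmatrix}H_0&C\\C^T&B\end{pmatrix}=L\begin{pmatrix}\widetilde H&0\\0&B\end{pmatrix}L^T,\qquad L=\begin{pmatrix}I&CB^{-1}\\0&I\end{pmatrix},\qquad\widetilde H=H_0-CB^{-1}C^T,
\]
where $\|C\|\leq2$ and $B\succeq(R/2-2)I$. The matrix $B$ is block diagonal, with one block for each run of high vertices. By Cramer's rule, the upper right entry of $B_i^{-1}$ is $\pm1/\det B_i$. This gives the first two claims.

We also have $\|\widetilde H\|\leq7$, so the eigenvalues of $\widetilde H$ lie below those of $B$. Since $\|L-I\|=O(1/R)$, the third claim follows from Ostrowski's theorem.
\end{proof}

\subsection{A Reduction from 3-Partition}

An instance of 3-Partition consists of integers $W$ and $w_1,\dots,w_{3m}$ with $W/4<w_j<W/2$ and $\sum_jw_j=mW$. The question is whether the $w_j$ can be split into $m$ triples, each with sum $W$. This problem is NP-complete even when $W$ is bounded by a fixed polynomial in $m$ \cite{gj}.

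\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Take such an instance with $m\geq2$, and set
\[
q=m+1,\quad n=4m+1,\quad\gamma=\frac1{10W},\quad\tau=\frac\gamma{32q},\quad R=(mW)^{C_0},\quad h=R^{-3}.
\]
Here $C_0$ is a sufficiently large absolute integer constant. Let $F$, $\nu$, and $G$ be as in Proposition~\ref{prop:model}. Choose distinct multiples $\mu_1,\dots,\mu_{3m}$ of $5$, and multiples $\hat\nu_1,\dots,\hat\nu_q$ of $1/R$, such that
\[
\big|\mu_j-Re^{\gamma(w_j-W/3)}\big|\leq20m,\qquad|\hat\nu_i-\nu_i|\leq1/R .
\]
Let $\lambda$ be the sorted list of the numbers $\mu_j$ and $h\hat\nu_i$. It is computable in polynomial time, its entries are at most $2R$ in absolute value, and $R^4$ is a common denominator. Since $R$ is polynomial in $n$, it suffices to prove the two implications below.

Both use the following estimate. Suppose that a block $B_i$ has three vertices, whose diagonal entries are within $3$ of $\mu_j$, $\mu_k$, and $\mu_l$. Expanding the determinant gives
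\begin{equation}\label{eq:det}
h\det B_i=e^{\gamma y_i}\,(1+O(m/R)),\qquad\text{where }y_i=w_j+w_k+w_l-W .
\end{equation}

\emph{If $\|\lambda(H(d))-\lambda\|_\infty\leq R^{-4}$ for some $d$, then a partition exists.} Since $\|A_n\|\leq2$, Weyl's inequality shows that the sorted entries of $d$ are within $3$ of those of $\lambda$. Hence $q$ vertices are low, and the other $3m$ are high and are matched with the $\mu_j$. By Proposition~\ref{prop:schur}, $\lambda_i(\widetilde H/h)=\nu_i+O(1/R)$. Therefore
\begin{equation}\label{eq:frob}
2\sum_{i=1}^m(h\det B_i)^{-2}\leq\|\widetilde H/h\|_F^2=\|F\|_F^2+O(m/R)=2m+\tau^2+O(m/R).
\end{equation}
A block with at most two vertices would have $h\det B_i=O(1/R)$, contradicting \eqref{eq:frob}. There are $m$ blocks and only $3m$ high vertices, so every block has exactly three.

The integers $y_i$ in \eqref{eq:det} thus sum to zero, and $|2\gamma y_i|\leq1$. Using $e^{-z}\geq1-z+z^2/3$ for $|z|\leq1$, together with \eqref{eq:det} and \eqref{eq:frob}, we get
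\[
m+\tfrac43\gamma^2\sum_iy_i^2\leq\sum_ie^{-2\gamma y_i}\leq m+\tau^2/2+O(m^2/R)<m+\gamma^2 .
\]
So every $y_i$ is zero, and the blocks form the required partition.

\emph{If a partition exists, then $\lambda(H(d))=\lambda$ for some $d$.} Take $1,5,\dots,4m+1$ as the low vertices, and assign the $i$th triple to the three vertices of the $i$th block. Let $r=c_0\tau/q^4$, where $c_0>0$ is a small absolute constant that is fixed before $C_0$. Consider the box
\[
\mathcal{B}=\{(v,b)\in\R^{3m}\times\R^q:\ \|v-\mu\|_\infty\leq2,\ \|b\|_\infty\leq r\}.
\]
Given $(v,b)\in\mathcal{B}$, put the entry $v_j$ at the vertex assigned to $w_j$. Choose the remaining entries of $d$ so that $\widetilde H$ has diagonal $h(b+\tau e_q)$. These entries are $O(1/R)$, so their vertices are indeed low, and $d$ depends continuously on $(v,b)$.

By \eqref{eq:det} with $y_i=0$, the matrix $\widetilde H/h$ is within $O(m/R)$ of $F+\diag(b)$ in operator norm, after conjugation by a diagonal sign matrix. Let $h\alpha(v,b)\in\R^q$ list the $q$ smallest eigenvalues of $H(d)$ in decreasing order. Propositions~\ref{prop:model} and~\ref{prop:schur} give
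\[
\|\alpha(v,b)-\hat\nu-Gb\|_\infty=O(q^2r^2+m/R).
\]
Hence, by Proposition~\ref{prop:model} and the choice of $c_0$ and $C_0$,
\[
\big\|b+G^{-1}(\hat\nu-\alpha(v,b))\big\|_\infty=O\big(q^2\tau^{-1}(q^2r^2+m/R)\big)\leq r .
\]
Let $\beta(v,b)\in\R^{3m}$ list the remaining eigenvalues, arranged in the same relative order as the $\mu_j$. The $\mu_j$ are at least $5$ apart, so the $v_j$ have that order too. Weyl's inequality then gives $\|\beta(v,b)-v\|_\infty\leq2$. Consequently the continuous map
\[
(v,b)\longmapsto\big(v+\mu-\beta(v,b),\ \ b+G^{-1}(\hat\nu-\alpha(v,b))\big)
\]
sends $\mathcal{B}$ into itself. By Brouwer's theorem it has a fixed point. There $\beta=\mu$ and $\alpha=\hat\nu$, so $H(d)$ has spectrum exactly $\lambda$.
\end{proof}

\section{Conclusions}\label{sec:conc}

We have shown that a real symmetric Toeplitz matrix with any given spectrum can be computed to relative accuracy $\epsilon$ in time polynomial in $n$ and $1/\epsilon$. The proof replaces the topological degree by the explicit potential \eqref{eq:Phi}, and the same idea gives existence for all definite Toeplitz pencils. The discrete inverse Sturm--Liouville problem has the same number of unknowns but is strongly NP-hard. Unless P $=$ NP, no relaxation that is solvable in polynomial time can decide all of its instances.

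Three questions remain. First, our running time is polynomial in $1/\epsilon$, and we have not obtained a bound polynomial in $\log(1/\epsilon)$. A natural route is a quantitative lower bound on the curvature of $\Phi$ at suitable critical points. Second, Landau's solutions have alternating eigenvector parities for every leading principal submatrix, whereas we have established alternation only for the full matrix. It would be good to derive the stronger property from the variational principle. Third, the ascent argument applies to any subspace of $\Sym^n$ that is the annihilator of a Lie algebra with a nonzero invariant form in each degree $1,\dots,n-1$. Identifying further structured subspaces of this kind would give new affine IEPs that are solvable for every spectrum.

\end{document}
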